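# Randomized Newton Methods under Pseudo-Regularity: Superlinear Rates for Almost All Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract** We study generalized equations $y\in h(\gamma(x)+p)+M(x)$, where $x$ varies in a Banach space, $\gamma$ is Lipschitz, $h:\mathbb R^n\to\mathbb R^m$, and $M$ is a closed multifunction. For $h\in C^1$ and under pseudo-regularity, Klatte and Kummer proved a Kantorovich-type statement for all Newton sequences that obey a selection rule. Convergence is linear with a frozen derivative, and superlinear without a rate otherwise. Under their hypotheses and for any $a<1/2$, we construct a randomized Newton-type method whose error after $k$ steps is at most $k^{-(a-o(1))k}$. For each selection rule independent of $(p,y)$, for almost all small $(p,y)$ and with probability one, a step uses boundedly many values of $h$ on average. Inner iterations that do not evaluate $h$ are not counted. The solutions need not be isolated, and $M$ needs no particular structure. Any function of sufficiently small Lipschitz rank may be added to $h$, so neither differentiability nor semismoothness is required. In the same cost model, the exponent $1/2$ cannot be exceeded.

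**Keywords** Generalized Newton method · generalized equation · pseudo-regularity · Kantorovich-type statement · nonisolated solutions · nonlinear approximation · randomization

**Mathematics Subject Classification (2020)** 49J53 · 49M15 · 65J15 · 65Y20

## 1 Introduction

Since the work of Robinson [16] and Josephy [10], Newton's method has been applied to generalized equations

$$0\in f(x)+M(x)\tag{1.1}$$

by replacing the function $f$ with an approximation and keeping the multifunction $M$. If $f+M$ is only pseudo-regular (metrically regular), neither (1.1) nor the auxiliary problems need have isolated solutions. Early results such as [4] therefore assert only that some Newton sequence converges.

Klatte and Kummer [12, Prop. 8] obtained a Kantorovich-type statement for *all* sequences that obey a simple selection rule. They consider $f=h\circ\gamma$ with $h\in C^1$ and Lipschitzian $\gamma$, and approximate $h$ only. With a frozen derivative, accuracy $\varepsilon$ costs $O(\log(1/\varepsilon))$ values of $h$. With updated derivatives the convergence is superlinear, but the estimate is no better than the modulus of continuity of $Dh$.

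Other results that go beyond linear convergence also impose a first-order approximation property. This applies to the higher-order statements in [3], to the semismooth\* method [9], and to its recent semilocal analysis [17], which needs a vanishing modulus of decrease. The secant method in [1] assumes a Hölder condition. The method in [2] admits nonisolated solutions under semismoothness that is uniform along the solution set.

Some restriction is unavoidable. For a prescribed right-hand side, the worst case over Lipschitz contractions of an interval costs order $\log(1/\varepsilon)$ evaluations [18]. Better average bounds are known for random smooth real functions [15].

We keep $h$, $\gamma$ and $M$ fixed and perturb (1.1) by translations:

$$y\in h(\gamma(x)+p)+M(x),\qquad (p,y)\in\mathbb R^n\times\mathbb R^m.\tag{1.2}$$

Cost is measured in *rounds*, each consisting of a bounded number of simultaneous evaluations of $h$. Put

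$$\Lambda(\varepsilon)=\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}.$$

Our main result is Prop. 6, with Corollary 1. Assume the hypotheses of [12, Prop. 8] with $h:\mathbb R^n\to\mathbb R^m$, fix $a<1/2$, and fix a selection rule that does not depend on $(p,y)$. Then, for almost all small $(p,y)$ and with probability one, our method reaches accuracy $\varepsilon$ in $(1/a+o(1))\Lambda(\varepsilon)$ rounds. This remains true if $h$ has an arbitrary nonsmooth part of sufficiently small Lipschitz rank. The inner inclusions, which involve only $\gamma$, $M$ and a fixed matrix, still number $O(\log(1/\varepsilon))$, as in [12, Prop. 8]. We know of no earlier superlinear rate under pseudo-regularity alone for either class of functions.

The main difficulty is that solutions are not isolated. Points where $h$ has no good affine approximation may be dense in the solution set for *every* $(p,y)$; see Example 1. They cannot be removed by discarding a null set of parameters. We must show instead that no selection rule can steer the iterates towards them.

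Section 2 contains the hypotheses and the approximations, and section 3 defines the method. Section 4 gives a square-function estimate of Dorronsoro's type [5]. In section 5, the central part, we control the distribution of the iterates. Section 6 contains the Kantorovich-type statement and section 7 the lower bound $(2-o(1))\Lambda(\varepsilon)$. Quoted results are called theorems; those proved here are propositions or corollaries.

Three ideas are borrowed from other fields. Limiting the influence of an adaptive opponent by noise comes from adaptive data analysis [6]. Controlling a measure through a Carleson condition on its relative increments goes back to [8]. Computing a cheap draft and verifying it afterwards resembles speculative decoding [14].

## 2 Pre-Requisites

### 2.1 Basic definitions and hypotheses

Throughout, $X$ is a Banach space and $Y=\mathbb R^m$. Their norms are written $\|\cdot\|$ and their closed unit balls $B$. We write $|\cdot|$ for the maximum norms of $\mathbb R^n$, $\mathbb R^m$ and the induced operator norms, and $\mathbb B$ for the unit cube $\{|u|\le1\}$. After rescaling, $\|v\|\le|v|$ on $Y$. Further, $\log=\log_2$, and $\langle u\rangle_Q$ is the mean of $u$ over a set $Q$ of Lebesgue measure $|Q|$.

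Given a matrix $H$, put $F=H\gamma+M$ and $g=h-H$. The substitution $y\mapsto y-Hp$ preserves Lebesgue measure and turns (1.2) into

$$y\in g(\gamma(x)+p)+F(x).\tag{2.1}$$

Fix $(x_0,v_0)\in\operatorname{gph}F$, numbers $L,\delta>0$ and $\theta\in(0,\frac12)$. Put $U=x_0+L\delta B$ and $V=v_0+\delta B$. We suppose:

**(H1)** $\operatorname{gph}F$ is closed. For all $(x,v)\in\operatorname{gph}F\cap(U\times V)$ and $v'\in V$, some $x'\in F^{-1}(v')$ satisfies $\|x'-x\|\le L\|v'-v\|$.

**(H2)** $\gamma:X\to\mathbb R^n$ has Lipschitz rank $L_\gamma$ on $U$.

**(H3)** There are $\omega,\delta_g>0$ such that, for each $c\in\mathbb R^n$ and some matrix $A_c$, the function $g-A_c$ has Lipschitz rank $\omega$ on $c+\delta_g\mathbb B$ in the maximum norms.

(H1) is pseudo-regularity of $F$. A *selection rule* is any map $(x,v,v')\mapsto x'=S(x,v,v')$ with the properties in (H1). It need not be continuous or measurable.

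If $Dg$ is uniformly continuous, (H3) holds for every $\omega>0$ with a suitable $\delta_g$. Adding a function of rank $\omega'$ to $g$ replaces $\omega$ by $\omega+\omega'$.

In this notation, our starting point reads as follows.

**Theorem 1** [12, Prop. 8] *Let $h\in C^1$, $H=Dh(\gamma(x_0))$ and $(p,y)=(0,0)$. Suppose (H1), (H2), $L\operatorname{Lip}(g\circ\gamma,U)\le\theta$ and $r_0:=\|v_0+g(\gamma(x_0))\|<\delta/2$. Then the iterates*

$$v_{j+1}=-g(\gamma(x_j)),\qquad x_{j+1}=S(x_j,v_j,v_{j+1})$$

*converge to a solution $x^*$. Moreover, $\|x^*-x_0\|\le2Lr_0$ and $\|x_{j+1}-x_j\|\le\theta\|x_j-x_{j-1}\|$.*

In [12], where all spaces may be Banach spaces, these hypotheses are derived within the proof from pseudo-regularity of $f+M$ and smallness conditions. The numbers $L+1$ and $\delta$ used there are our $L$ and $L\delta$, and $S$ is an approximate projection.

We shall also use the maximal theorem.

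**Theorem 2** [19, Ch. I, §1 and Ch. III, §2] *Let $\varphi$ be a Schwartz function on $\mathbb R^n$ and $\varphi_t=t^{-n}\varphi(\cdot/t)$. Then $\|\sup_{t>0}|\varphi_t*u|\,\|_{L^2}\le C_\varphi\|u\|_{L^2}$ for all $u\in L^2$.*

Put

$$R_0=1+\frac{12}{1-2\theta},\qquad R=\max\{1,L_\gamma LR_0\},\qquad \sigma_j=2^{-j}\sigma,$$

where $\sigma>0$ is a parameter of the method.

**Definition 1** The pair $(p,y)$ is *admissible* if $x\mapsto g(\gamma(x)+p)$ has rank $\theta/L$ on $U$ and

$$\frac{r_0}{1-\theta}+2R_0\sigma\le\delta,\qquad\text{where } r_0:=\|y-v_0-g(\gamma(x_0)+p)\|.$$

The letter $C$ denotes positive constants that depend only on $n,m,R$. *In sections 2–5 we suppose (H1)–(H3), with $\omega$ and $\sigma/\delta_g$ below a sufficiently small constant depending only on $n,m,R$.*

### 2.2 Particular approximations

Let $N$ be the centered tensor-product cubic B-spline on $\mathbb R^n$. It is nonnegative, of class $C^2$ and supported in $2\mathbb B$. Let the *shifts* $t_0,t_1,\dots$ be independent and uniformly distributed in $[0,1)^n$. Define

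$$g_j(w)=\sum_{\nu\in\mathbb Z^n}g\big(\sigma_j(\nu+t_j)\big)\,N(w/\sigma_j-\nu-t_j),\qquad g_{-1}=g_0.$$

This is Schoenberg's spline approximation, and it reproduces affine functions [7]. Hence, for affine $\ell$ and $r=0,1,2$,

$$\sigma_j^r|D^r(g_j-\ell)(w)|\le C\max\{|(g-\ell)(u)|:\ u\in\sigma_j(\mathbb Z^n+t_j),\ |u-w|\le2\sigma_j\}.\tag{2.2}$$

For $|w-c|\le\delta_g/2$, the choice $\ell=g(w)+A_c(\cdot-w)$ gives

$$\sigma_j^{-1}|g_j(w)-g(w)|+|Dg_j(w)-A_c|+\sigma_j|D^2g_j(w)|\le C\omega.\tag{2.3}$$

In particular, each $g-g_s$ has rank $C\omega$ on $\mathbb R^n$. Since $\omega$ is small, we obtain $|g_j-g|\le\sigma_j$ and

$$|(g_j-g_s)(w)-(g-g_s)(c)|\le\sigma_j/4\qquad\text{if } |w-c|\le4R\sigma_j.\tag{2.4}$$

## 3 The Iteration Scheme and its Solvability

Fix $a\in(0,\frac12)$. Put $s_0=0$ and $s_{k+1}=s_k+\lceil a\log(s_k+2)\rceil$, so that

$$s_k=(a+o(1))\,k\log k.\tag{3.1}$$

When $k$ is fixed we write $s=s_k$ and $s'=s_{k+1}$. For $s\le j<s'$ define, componentwise,

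$$\hat g_j=\operatorname{median}\{g_j-\sigma_j,\ g_s,\ g_j+\sigma_j\}.$$

Thus $\hat g_j(w)=g_s(w)$ whenever $|g_j(w)-g_s(w)|\le\sigma_j$.

Let $\xi_1,\xi_2,\dots\in\mathbb R^m$ be independent of each other and of the shifts, with density $\tau(\xi)=\prod_{i=1}^m\max\{0,1-|\xi^i|\}$. The *basic iteration* is

$$\begin{aligned}w_j&=\gamma(x_j)+p,& u_j&=y+\sum_{l>j}\sigma_l\xi_l-\hat g_j(w_j),\\ v_{j+1}&=\sigma_j\lfloor u_j/\sigma_j\rfloor,& x_{j+1}&=S(x_j,v_j,v_{j+1}).\end{aligned}\tag{3.2}$$

The componentwise rounding only serves to avoid a measurability assumption on $S$.

Carried out literally, (3.2) evaluates $g$ at every index $j$. The following method produces the same points and tries to avoid these evaluations.

**Newton step $k$** (from $x_s$ to $x_{s'}$).

**(N1)** Compute a *draft*: run (3.2) for $s\le j<s'$ with $g_s$ in place of $\hat g_j$. Break off before selecting $x_{j+1}$ if $\|v_{j+1}-v_j\|>R_0\sigma_j$.

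**(N2)** Accept the draft if it was completed and
$$|g_{s'}(w_{s'})-g_s(w_{s'})|\le\sigma_{s'}.\tag{3.3}$$

**(N3)** Otherwise return to $(x_s,v_s)$ and run (3.2) itself for $s\le j<s'$.

The draft solves the auxiliary problem $y\in g_s(\gamma(x)+p)+F(x)$ inexactly by successive approximation.

A *round* consists of at most $(4R+5)^n$ simultaneous evaluations of $g$. One round determines $g_s$ on $w_s+2R\sigma_s\mathbb B$, and this cube contains all points $w_j$ of the draft. The value $g_{s'}(w_{s'})$ in (3.3) is supplied by the round for the next step. So an accepted step costs one round, and a rejected one costs at most $s'-s+2$ rounds.

Fix $j_0\ge2$ such that $\theta^j\delta\le\sigma_j$ for all $j\ge j_0-1$.

**Proposition 1** *Let $(p,y)$ be admissible. For all values of the random vectors, the following holds.*

*(i) The basic iteration is well defined and converges to a solution $x^*$ of (2.1), with*
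$$\|x_j-x^*\|\le L\Big(\frac{\theta^jr_0}{1-\theta}+2R_0\sigma_j\Big)\quad(j\ge0),\qquad |w_{j+1}-w_j|\le R\sigma_j\quad(j\ge j_0-1).$$

*(ii) The Newton steps are well defined and reproduce the basic iteration. If $s\ge j_0$ and the basic iterate $w_{s'}$ satisfies (3.3), the draft is accepted.*

*Proof* (i) The noise, the median, the spline and the rounding each contribute an error of at most $\sigma_j$. Hence $\|v_{j+1}-y+g(w_j)\|\le4\sigma_j$. As long as the iterates lie in $U\times V$, this yields

$$\|v_1-v_0\|\le r_0+4\sigma,\qquad\|v_{j+1}-v_j\|\le\theta\|v_j-v_{j-1}\|+12\sigma_j.$$

By induction,

$$\|v_{j+1}-v_j\|\le\theta^jr_0+(R_0-1)\sigma_j.\tag{3.4}$$

These bounds sum to at most $\delta$. Thus $v_{j+1}\in V$, the selection can be made, and $x_{j+1}\in U$. The estimates in (i) follow from (3.4). Since $v_j\to y-g(\gamma(x^*)+p)$ and $F$ is closed, $x^*$ solves (2.1).

(ii) A draft makes only moves with $\|v_{j+1}-v_j\|\le R_0\sigma_j$. So it also stays in $U\times V$.

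Consider any points $w_s,\dots,w_{s'}$ that satisfy $|w_{j+1}-w_j|\le R\sigma_j$ and (3.3). Applying (2.4) twice with $c=w_{s'}$ gives

$$|(g_j-g_s)(w_j)|\le\tfrac54\sigma_{s'}+\tfrac14\sigma_j<\sigma_j\qquad(s\le j<s').$$

Hence $\hat g_j(w_j)=g_s(w_j)$. Applied to an accepted draft, this shows that the draft obeys (3.2). Applied to the basic iterates, together with (3.4), it proves the last assertion. ∎

It remains to show that rejections are rare.

## 4 A Quadratic Estimate for the Approximations

Let $\mathcal D_j$ be the partition of $\mathbb R^n$ into the cubes $16R\sigma_j(\nu+[0,1)^n)$, $\nu\in\mathbb Z^n$. Let $Q_j(c)\in\mathcal D_j$ be the cube containing $c$, and let $3Q$, $5Q$, … denote concentric dilations. Put $B_j(c)=c+4R\sigma_j\mathbb B$, so that $B_{j-1}(c)\subset3Q_j(c)$. Define

$$b_j(c)=\sup_{3Q_j(c)}\big(\sigma_j^{-1}|g_j-g_{j-1}|+|Dg_j-Dg_{j-1}|+\sigma_j|D^2g_j|\big),$$

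$$d_j(c)=\operatorname{ess\,sup}\{|D\hat g_j(w)-D\hat g_{j-1}(w')|:\ w\in B_j(c),\ w'\in B_{j-1}(c)\}.$$

The numbers $b_j$ will control the rejections. The numbers $d_j$ will control what the selection rule can learn about $p$.

Almost everywhere, each row of $D\hat g_j$ is the corresponding row of $Dg_s$ or of $Dg_j$. So (2.3) gives $b_j,d_j\le C\omega$.

**Proposition 2** *For $i\ge1$ and $Q\in\mathcal D_i$,*

$$\mathbb E\Big[\Big\langle\sum_{j\ge i}(b_j^2+d_j^2)\Big\rangle_Q\ \Big|\ t_0,\dots,t_i\Big]\le C\omega^2.$$

*Proof* *Step 1: a pointwise bound.* Put $o_k(c)=\max_{s\le j\le s'}|Dg_j(c)-Dg_s(c)|\le C\omega$. Fix $c$ and one component, and let $\alpha$ be the absolute value of this component of $(g-g_s)(c)$. By (2.4), for $s\le j<s'$ and in this component,

- $\hat g_j=g_s$ on $B_j(c)$ if $\alpha<\frac34\sigma_j$;
- $\hat g_j-g_j$ is constant on $B_j(c)$ if $\alpha>\frac54\sigma_j$.

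At most one index is of neither kind. Hence, for all but at most three indices $j\in(s,s']$, the indices $j-1$ and $j$ are both below $s'$ and of the same kind. The contribution of the component to $d_j(c)$ is then at most $C2^{s-j}b_s(c)$ for the first kind and $Cb_j(c)$ for the second. For the remaining indices it is at most $2o_k(c)+C(b_s+b_{j-1}+b_j)(c)$.

We sum the squares and estimate boundedly many initial terms by $C\omega^2$. This gives

$$\sum_{j\ge i}(b_j^2+d_j^2)\le C\Big(\omega^2+\sum_{j\ge i+2}b_j^2+\sum_{k:\,s_k>i}o_k^2\Big).\tag{4.1}$$

The right-hand side does not depend on $t_0,\dots,t_i$.

*Step 2: localization.* On $Q$, the two sums on the right of (4.1) depend only on $g|_{5Q}$. They do not change if an affine function is subtracted from $g$. By (H3) and a cutoff, we may therefore replace $g$ by a Lipschitz function $G$ supported in $7Q$ with $\|DG\|_{L^2}^2\le C\omega^2|Q|$. It suffices to prove, for the quantities formed with $G$, that

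$$\mathbb E\int\Big(\sum_{j\ge1}b_j^2+\sum_{k\ge1}o_k^2\Big)\le C\|DG\|_{L^2}^2.\tag{4.2}$$

*Step 3: proof of (4.2).* Choose a real Schwartz function $\varphi$ with $\hat\varphi=1$ on $\mathbb B$ and $\hat\varphi=0$ outside $2\mathbb B$. Put $A_j=\varphi_{\sigma_j}*DG$ and

$$\eta_j(c)^2=\sigma_j^{-n-2}\int_{|u|\le36R\sigma_j}|G(c+u)-G(c)-A_j(c)u|^2\,du.$$

For these $u$ we have $|e^{\mathrm iu\cdot\zeta}-1-\mathrm i(u\cdot\zeta)\hat\varphi(\sigma_j\zeta)|\le C\min\{|\sigma_j\zeta|^2,1\}$. Plancherel's theorem gives

$$\sum_j\|\eta_j\|_{L^2}^2\le C\int\sum_j\min\{|\sigma_j\zeta|^2,|\sigma_j\zeta|^{-2}\}\,|\zeta|^2|\hat G(\zeta)|^2d\zeta\le C\|DG\|_{L^2}^2.$$

Apply (2.2) on the grids $j-1$ and $j$ with $\ell=G(c)+A_j(c)(\cdot-c)$, and bound the squared maximum by the sum of squares over the nodes. Averaging over the uniform shifts turns these sums into integrals. Hence

$$\mathbb E\,b_j(c)^2+\mathbb E|DG_j(c)-A_j(c)|^2\le C\eta_j(c)^2.$$

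This settles the terms $b_j$. It also shows

$$\mathbb E\,o_k^2\le C\sum_{j=s}^{s'}\eta_j^2+C\max_{s\le j\le s'}|A_j-A_s|^2.$$

By the choice of $\hat\varphi$, we have $A_j-A_s=(\varphi_{\sigma_j}-\varphi_{\sigma_s})*(A_{s'+1}-A_{s-1})$ for $s\le j\le s'$. By Thm. 2, the last maximum therefore has integral at most $C\|A_{s'+1}-A_{s-1}\|_{L^2}^2$. The Fourier multipliers of these differences are uniformly bounded, and their supports have bounded overlap as $k$ varies. Summation over $k$ proves (4.2). ∎

## 5 The Distribution of the Iterates

Prop. 2 concerns points distributed according to Lebesgue measure. We have to transfer it to the points $w_j$, which are influenced by the selection rule.

### 5.1 Elimination of the right-hand side

The point $z_j:=\gamma(x_j)$ is a function of the lattice vectors $v_1,\dots,v_j$. Hence it is a Borel function of $u_0,\dots,u_{j-1}$, and *this function does not depend on $p$, $y$ or the shifts.*

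We extend it to all sequences $(u_j)$ by keeping $z_j$ constant from the first index at which the selection rule is not applicable, or at which

$$|z_{j+1}-z_j|\le R\sigma_j\qquad(j\ge j_0-1)\tag{5.1}$$

would fail. With $w_j=p+z_j$, the formula for $u_j$ in (3.2) now defines a process for all $(p,y)$. By Prop. 1, nothing has changed for admissible pairs.

Subtracting consecutive equations gives

$$u_j=u_{j-1}-e_j(p)-\sigma_j\xi_j,\qquad e_j(p):=\hat g_j(p+z_j)-\hat g_{j-1}(p+z_{j-1}).\tag{5.2}$$

Give $(p,y)$ Lebesgue measure. For fixed $p$, shifts and noise, $u_0$ is a translate of $y$. So we may use $u_0$, with Lebesgue measure, as an independent variable in place of $y$. Given $p$, the shifts and $u_0,\dots,u_{j-1}$, the vector $u_j$ then has density

$$\tau_j(u_j;p)=\sigma_j^{-m}\,\tau\big((u_{j-1}-u_j-e_j(p))/\sigma_j\big).$$

In particular, the joint distribution of $p$, the shifts and $(u_0,\dots,u_{j_0-1})$ is absolutely continuous with respect to the product of the Lebesgue measures and the law of the shifts. By Fubini's theorem, an event is null if it is null for each fixed $(u_0,\dots,u_{j_0-1})$.

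We therefore fix these initial vectors. We keep Lebesgue measure for $p$ and run (5.2) for $j\ge j_0$. For fixed shifts and $j\ge j_0$, the point $w_j$ has the density

$$\rho_j(w)=\int\Pi_j(w-z_j)\,du_{j_0}\cdots du_{j-1},\qquad\Pi_j(p)=\prod_{l=j_0}^{j-1}\tau_l(u_l;p).\tag{5.3}$$

Here $z_j$ depends on the integration variables. Note that $\rho_{j_0}\equiv1$ and that $\rho_j$ involves only the shifts $t_0,\dots,t_{j-1}$.

### 5.2 Estimates for the densities

In this subsection the shifts are fixed.

**Proposition 3** *The densities $\rho_j$ are finite and positive. With*
$$D_j(c)=C\sum_{l=j_0}^j(3/4)^{j-l}d_l(c)\le1$$
*for a suitable $C$, they satisfy*

$$|\ln\rho_{j+1}(c)-\ln\rho_j(c)|\le D_j(c),\tag{5.4}$$

$$|\ln\rho_j(w)-\ln\rho_j(c)|\le D_j(c)\,\frac{|w-c|}{R\sigma_j}\qquad\text{if }|w-c|\le R\sigma_j.\tag{5.5}$$

*Proof* Fix $c$ and write $d_j=d_j(c)$. For each sequence $(u_l)$, the cubes $P_j=B_j(c)-z_j$ are decreasing for $j\ge j_0-1$, by (5.1). Hence $e_j$ has rank $d_j$ on $P_j$.

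The function $\tau$ is Lipschitz with compact support, and $P_j$ does not depend on $u_j$. Therefore

$$\int\sup_{P_j}\tau_j\,du_j\le1+Cd_j,\qquad\int\inf_{P_j}\tau_j\,du_j\ge1-Cd_j,\qquad\sigma_j\int\operatorname{Lip}(\tau_j,P_j)\,du_j\le Cd_j,$$

where supremum, infimum and Lipschitz rank refer to $p$. With integration as in (5.3), put

$$I_j^-=\int\inf_{P_j}\Pi_j,\qquad I_j^+=\int\sup_{P_j}\Pi_j,\qquad I_j'=\sigma_j\int\operatorname{Lip}(\Pi_j,P_j).$$

Then $I_{j_0}^\pm=1$, $I_{j_0}'=0$ and $I_j^+\le I_j^-+CI_j'$. We use $\Pi_{j+1}=\Pi_j\tau_j$ and $P_{j+1}\subset P_j$, and integrate over $u_j$ first. This gives

$$I_{j+1}^-\ge(1-Cd_j)I_j^-,\qquad I_{j+1}^+\le(1+Cd_j)I_j^+,\qquad I_{j+1}'\le\tfrac12(1+Cd_j)I_j'+Cd_jI_j^+.$$

The factor $\frac12$ is $\sigma_{j+1}/\sigma_j$. Since $d_j\le C\omega$ is small, the quotients $q_j=I_j'/I_j^-$ satisfy

$$q_{j_0}=0,\qquad q_{j+1}\le\tfrac34q_j+Cd_j.$$

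On $B_j(c)$, the function $\rho_j$ has values in $[I_j^-,(1+Cq_j)I_j^-]$ and Lipschitz rank $q_jI_j^-/\sigma_j$. Moreover,

$$(1-Cd_j)I_j^-\le\rho_{j+1}(c)\le(1+Cd_j)(1+Cq_j)I_j^-.$$

Both assertions follow. ∎

Adding the inequalities (5.4) would give $\sum D_j$, which Prop. 2 does not bound well enough. But mass moves only by $R\sigma_j$ between $\rho_j$ and $\rho_{j+1}$. This cancels the first-order terms, at the price of one logarithm.

**Proposition 4** *For $j_0\le i\le J$ and $Q\in\mathcal D_i$,*

$$\Big\langle\ln\frac{\rho_i}{\rho_J}\Big\rangle_Q\le C+C\log J\,\Big(\omega^2+\Big\langle\sum_{j\ge i}d_j^2\Big\rangle_Q\Big).$$

*Proof* Let $T=\lceil\log J\rceil$. Fix $j\in[i,J)$ and put

$$l=\max\{i,j-T\},\qquad W_j=D_l+\dots+D_j,\qquad\chi=\operatorname{median}\Big\{\frac1{e\rho_j},\ \frac1{\rho_l},\ \frac e{\rho_j}\Big\}.$$

By (5.4), $|\ln(\rho_j/\rho_l)|\le W_j$, and so $|1-\rho_j\chi|\le2W_j$. Since $x\le1-e^{-x}+x^2$ for $|x|\le1$, we obtain

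$$\ln\frac{\rho_j}{\rho_{j+1}}\le\frac{\rho_j-\rho_{j+1}}{\rho_j}+D_j^2\le(\rho_j-\rho_{j+1})\chi+CD_jW_j.\tag{5.6}$$

Next let $|w-c|\le R\sigma_j$. By (5.5), the functions $\ln\rho_l$ and $\ln\rho_j$ change by at most $2^{l-j}D_l(c)$ and $D_j(c)$, respectively, between $c$ and $w$. If $2W_j(c)\le1$, then $\chi=1/\rho_l$ at both points. Otherwise $D_j(c)\le2D_j(c)W_j(c)$. In both cases,

$$|\ln\chi(w)-\ln\chi(c)|\le2^{l-j}+2D_j(c)W_j(c).\tag{5.7}$$

The integral $\int_Q(\rho_j-\rho_{j+1})\chi$ is the integral of $(\chi1_Q)(w_j)-(\chi1_Q)(w_{j+1})$ over $p$ and the noise. This difference is nonpositive if $w_j\notin Q$. By (5.1), therefore,

$$\int_Q(\rho_j-\rho_{j+1})\chi\le\int_Q\rho_j(c)\sup_{|w-c|\le R\sigma_j}\big[\chi(c)-(\chi1_Q)(w)\big]\,dc.$$

The integrand on the right never exceeds $e$. The points within distance $R\sigma_j$ of the boundary of $Q$ have relative measure at most $C2^{i-j}\le C2^{l-j}$. At all other points, the integrand is at most $e$ times the right-hand side of (5.7). Together with (5.6), this yields

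$$\Big\langle\ln\frac{\rho_j}{\rho_{j+1}}\Big\rangle_Q\le C2^{l-j}+C\langle D_jW_j\rangle_Q.$$

Now sum over $j$. The terms $2^{l-j}$ add up to at most $2+J2^{-T}\le3$. By the Cauchy–Schwarz inequality and the definition of $D_j$,

$$\sum_{j=i}^{J-1}D_jW_j\le(T+1)\sum_{j\ge i}D_j^2\le C(T+1)\Big(\omega^2+\sum_{j\ge i}d_j^2\Big).\qquad∎$$

### 5.3 The quadratic estimate along the iteration

**Proposition 5** *Let $\kappa>0$, and let $\omega$ be sufficiently small in terms of $\kappa,n,m,R$. Then, for almost all $(p,y)$ and with probability one,*

$$\sum_{j=j_0}^Jb_j(w_J)^2\le J^\kappa\qquad\text{for all large }J.$$

*Proof* We work in the setting of §5.1. Fix $Q^0\in\mathcal D_{j_0}$ and $J\ge j_0$. Let $\mu$ be the joint distribution of $w_J$ and the shifts, restricted to $w_J\in Q^0$. Let $\mathcal G_i$ be the $\sigma$-algebra generated by $\mathcal D_i$ and $t_0,\dots,t_i$. Then $b_i$ is $\mathcal G_i$-measurable.

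Let $j_0\le i\le J$ and $Q\in\mathcal D_i$. Denote by $\bar\rho$ the value of $\rho_i$ at the center of $Q$. By (5.5), $\rho_i/\bar\rho$ lies between $1/C$ and $C$ on $3Q$. Since $w_J\in Q$ implies $w_i\in3Q$,

$$\int_Q\rho_J\le C\bar\rho\,|Q|.\tag{5.8}$$

In particular, the total mass of $\mu$ is at most $C|Q^0|$.

Fix $t_0,\dots,t_i$; this fixes $\bar\rho$. By Prop. 2 and Markov's inequality, the remaining shifts satisfy

$$\Big\langle\sum_{j\ge i}(b_j^2+d_j^2)\Big\rangle_Q\le C\omega^2\le\tfrac12$$

with probability at least $\frac12$. For such shifts, the set $E=\{c\in Q:\sum_{j\ge i}b_j(c)^2\le1\}$ has $|E|\ge|Q|/2$.

Put $\lambda=\ln(\rho_J/\bar\rho)$. Prop. 4 gives $\langle\lambda\rangle_Q\ge-C-C\omega^2\log J$, and (5.8) gives $\langle\max\{\lambda,0\}\rangle_Q\le C$. Hence $\langle\lambda\rangle_E\ge-C-C\omega^2\log J$. By Jensen's inequality,

$$\int_E\rho_J\ge C^{-1}J^{-C\omega^2}\bar\rho\,|Q|.$$

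We integrate over the remaining shifts and compare with (5.8). If $C\omega^2\le\kappa/2$, the result is

$$\mu\Big(\sum_{j\ge i}b_j^2\le1\ \Big|\ \mathcal G_i\Big)\ge\pi_J:=C^{-1}J^{-\kappa/2}.\tag{5.9}$$

Let $i_r$ be the first index $i$ with $\sum_{j=j_0}^ib_j^2>2r$. It is a stopping time. If $i_{r+1}\le J$, then $\sum_{j\ge i_r}b_j^2>2$. So (5.9) yields

$$\mu(i_{r+1}\le J)\le(1-\pi_J)\,\mu(i_r\le J).$$

Iterating this inequality gives

$$\mu\Big(\sum_{j=j_0}^Jb_j^2>J^\kappa\Big)\le C|Q^0|\exp\big(-\pi_J\lfloor J^\kappa/2\rfloor\big).$$

The right-hand side is summable in $J$. Apply the Borel–Cantelli lemma for each of the countably many cubes $Q^0$. By (5.1), every sequence $(w_J)$ meets only finitely many of them. The reduction in §5.1 and Fubini's theorem complete the proof. ∎

## 6 A Kantorovich-Type Statement with a Superlinear Rate

**Proposition 6** *Let $a\in(0,\frac12)$. There is $\omega_0>0$, depending only on $a,n,m,R$, with the following property. Suppose (H1)–(H3) with $\omega\le\omega_0$, let $\sigma\le\omega_0\delta_g$, and fix any selection rule independent of $(p,y)$.*

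*(i) For every admissible $(p,y)$ and all values of the random vectors, the Newton iterates $x_{s_k}$ of (N1)–(N3) converge to a solution $x^*$ of (2.1), and*
$$\|x^*-x_0\|\le L\Big(\frac{r_0}{1-\theta}+2R_0\sigma\Big),\qquad\|x_{s_k}-x^*\|\le k^{-(a-o(1))k}.$$
*Accuracy $\varepsilon$ costs $O(\log(1/\varepsilon))$ rounds and $O(\log(1/\varepsilon))$ calls of the selection rule.*

*(ii) For almost every admissible $(p,y)$ and with probability one, only $O((k\log k)^{a+1/2})$ of the first $k$ drafts are rejected. The first $k$ steps then cost $k+o(k)$ rounds, and accuracy $\varepsilon$ costs at most*
$$\big(1/a+o(1)\big)\,\Lambda(\varepsilon)$$
*rounds.*

*Proof* Assertion (i) follows from Prop. 1, (3.1) and the count of rounds in section 3.

For (ii), apply Prop. 5 with $\kappa=\frac12-a$. Let $J=s_k$, and consider a rejected step with $j_0\le s<s'\le J$. By Prop. 1(ii), the basic iterate $w_{s'}$ violates (3.3). Since $|w_{s'}-w_J|\le2R\sigma_{s'}$, we have $w_{s'}\in3Q_j(w_J)$ for all $j\le s'$. Therefore

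$$\sigma_{s'}<|(g_{s'}-g_s)(w_{s'})|\le\sum_{j=s+1}^{s'}\sigma_jb_j(w_J)\le\sigma_s\Big(\sum_{j=s+1}^{s'}b_j(w_J)^2\Big)^{1/2}.$$

So each such step contributes at least $4^{s-s'}\ge\frac14(J+2)^{-2a}$ to the sum in Prop. 5. Different steps use disjoint ranges of indices. Hence there are $O(J^{2a+\kappa})=O(J^{a+1/2})$ rejections.

Each rejection costs $O(\log J)$ rounds. Since $J=O(k\log k)$ and $a+\frac12<1$, their total cost is $o(k)$. The last assertion now follows from (i). ∎

**Corollary 1** *Suppose the hypotheses of Thm. 1, with $h\in C^1(\mathbb R^n,\mathbb R^m)$, and let $a\in(0,\frac12)$. There is a neighborhood of $(p,y)=(0,0)$ on which Prop. 6 applies to (1.2), for all sufficiently small $\sigma$ and every selection rule independent of $(p,y)$. This remains true if a function of sufficiently small Lipschitz rank, vanishing at $\gamma(x_0)$, is added to $h$.*

*Proof* Multiply $g$ by a smooth cutoff that equals one on a large cube containing $\gamma(U)+\mathbb B$. This does not change (2.1) on $U$ for small $p$. Now $Dg$ is uniformly continuous, so (H3) holds for every $\omega>0$.

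Uniform continuity also shows that the rank of $x\mapsto g(\gamma(x)+p)-g(\gamma(x))$ on $U$ tends to zero with $p$. Increase $\theta$ slightly within $(0,\frac12)$. Since $r_0<\delta/2<(1-\theta)\delta$ at the origin, all $(p,y)$ near the origin are admissible for small $\sigma$. All required inequalities can be kept strict, so they persist after the stated addition to $h$. ∎

At $(p,y)=(0,0)$, with $r_0>0$ and small $\sigma$, part (i) retains the bound $\|x^*-x_0\|\le2Lr_0$ of Thm. 1.

**Example 1** Let $X=\mathbb R^2$, $\gamma=\mathrm{id}$, $M\equiv\{0\}$ and $h(w)=w^1+\omega\psi(w^2)$, where $\psi$ is any real function of rank one. Here $p$ amounts to a change of the initial point. For small $\omega$, Prop. 6 applies with $F(x)=x^1$.

There are such functions $\psi$ that are nowhere semismooth and fail to be directionally differentiable on a dense set; see [11, Expl. BE.0], and [13] for the failure of the usual Newton method on Lipschitz functions. Every solution set is a graph over the $x^2$-axis. So the points where $h$ is not directionally differentiable are dense in it, for every $(p,y)$.

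*The imposed conditions*

The exceptional null set in (ii) may depend on the selection rule, and the $o$-terms there may depend on the parameters and the run. We do not know whether (ii) holds without the smallness of $\omega$, or for fixed $p$ and almost all $y$. We also do not reduce the order of the number of inner inclusions $v\in F(x)$. The gain concerns the evaluations and approximations of $h$.

## 7 A Lower Bound

The exponent $\frac12$ cannot be exceeded, even for real $C^1$ equations and with derivatives available.

Consider any method for $y=h(x+p)$, $x\in\mathbb R$, that evaluates $h$ and $h'$ at $q$ points per round. The points are Borel functions of $(p,y)$, of a random seed and of the earlier answers. An output may be counted as one more evaluation.

**Proposition 7** *For each such method and each $\beta\in(0,1)$, there is $h\in C^1(\mathbb R)$ with $|h'-1|\le\beta$ and $h=\mathrm{id}$ outside $[0,1]$ such that the following holds. For almost all $(p,y)\in\mathbb R\times[0,1]$ and with probability one, at least $(2-o(1))\Lambda(\varepsilon)$ rounds pass before a point $w$ with $|h(w)-y|\le\varepsilon$ is evaluated.*

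*Proof* *Step 1: a random function.* Let $l_0$ be large. A level $i\ge i_0=2^{l_0}$ belongs to the stage $l=\lfloor\log i\rfloor$. Start with $[0,1]$ at level $i_0$, and divide each interval of level $i$ into $\lceil2^{l/2}l^9\rceil$ equal parts. The lengths $\lambda_i$ satisfy

$$\log(1/\lambda_i)=(\tfrac12+o(1))\,i\log i.\tag{7.1}$$

Put $\mu_l=2^{-l/2}l^{-3}$. For an interval $I=[\alpha,\alpha+\lambda_i]$ of level $i$, define

$$\varphi_I(u)=\pi^{-1}\mu_l\lambda_i\sin^2\big(\pi(u-\alpha)/\lambda_i\big)\ \text{ on }I,\qquad\varphi_I=0\ \text{ elsewhere}.$$

Choose independent *symbols* $c_I$, uniformly distributed in $\{-l,\dots,l\}/l$. Call $I$ *active* if each $I'\supset I$ of the same stage, including $I$ itself, satisfies $|\sum c_{I''}\varphi_{I''}'|\le l^{-2}$ on $I'$. Here the sum runs over the intervals $I''\supsetneq I'$ of that stage. Set

$$\psi=\mathrm{id}+\sum_{I\text{ active}}c_I\varphi_I,\qquad h=\psi^{-1}.$$

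Stage $l$ contributes at most $l^{-2}+\mu_l$ to $|\psi'-1|$. For large $l_0$, it follows that $\psi\in C^1$, $|\psi'-1|\le\beta/2$ and $|h'-1|\le\beta$.

*Step 2: typical right-hand sides.* Fix $y$ that is not an endpoint, and let $I_i$ be its interval of level $i$. Call $i$ *central* if $y$ has distance at least $\lambda_il^{-2}$ from both ends of $I_i$. The proportion of noncentral levels in stage $l$ has mean $2l^{-2}$ over $y$, which is summable. So, for almost all $y$, the central levels have density one. Fix such a $y$.

By Kolmogorov's inequality, the probability that some partial sum of the $c_{I_i}\varphi_{I_i}'(y)$ within stage $l$ exceeds $l^{-2}/2$ in absolute value is at most $4l^42^l\mu_l^2=4l^{-2}$. The sum occurring in the definition of activity oscillates by at most $2\pi\mu_l\le l^{-2}/2$ on $I'$. Hence, almost surely, all $I_i$ from some level $i_1$ on are active.

Suppose two families of symbols differ only on the intervals $I_i$, and first at a central level $i$ with active $I_i$. The resulting functions $\psi,\tilde\psi$ and their derivatives agree outside the interior of $I_i$. Since $\varphi_{I_i}(y)\ge\mu_l\lambda_il^{-4}$,

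$$|\psi(y)-\tilde\psi(y)|\ge\mu_l\lambda_il^{-5}-2\lambda_{i+1}\ge(l-2)\lambda_{i+1}>4\lambda_{i+1}.$$

Both functions have rank at most two. Therefore

$$\psi(I_{i+1})\cap\tilde\psi(I_{i+1})=\emptyset.\tag{7.2}$$

*Step 3: counting.* Fix $p$, the seed, $i_1$ and integers $k\le J$. Fix all symbols except the $c_{I_i}$ with central $i\in[i_1,J)$. There remain $(\log J)^{(1-o(1))J}$ equally likely strings. Call a string *successful* if $I_i$ is active for $i_1\le i<J$ and some point evaluated in the first $k$ rounds lies in $\psi(I_J)$.

For each of these rounds, record three items:

- the largest level $\nu\le J$ such that $\psi(I_\nu)$ has been hit so far, with $\nu=0$ if there is none;
- the position within the round of a point reaching the deepest level;
- the symbol $c_{I_\nu}$, if $\nu>0$.

There are at most $4^J(3q\log J)^k$ records.

Two successful strings cannot share a record. Indeed, suppose they first differ at level $i$. Their runs choose the same points up to and including the first round that hits $\psi(I_i)=\tilde\psi(I_i)$. If this round has $\nu=i$, the record shows that the two symbols at level $i$ agree. If $\nu>i$, the recorded point contradicts (7.2).

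Thus success has probability at most $4^J(3q\log J)^k(\log J)^{-(1-o(1))J}$. For $k=\lfloor(1-\alpha)J\rfloor$ and fixed $\alpha\in(0,1)$, this is summable in $J$. Apply the Borel–Cantelli lemma for all $i_1$ and all rational $\alpha$. Almost surely, hitting $\psi(I_J)$ takes at least $(1-o(1))J$ rounds.

Given $\varepsilon$, let $J$ be the largest central level with $\lambda_{J+1}\ge\varepsilon$. Then $|h(w)-y|\le\varepsilon$ implies $w\in\psi(I_J)$, and $J=(2+o(1))\Lambda(\varepsilon)$ by (7.1). Finally, Fubini's theorem provides one family of symbols for which the bound holds for almost all $(p,y)$ and almost all seeds. ∎

## References

1. Amaral, V.S., Santos, P.S.M., Silva, G.N., Souza, S.: A modified Newton-secant method for solving nonsmooth generalized equations. Math. Model. Anal. 29, 347–366 (2024)
2. Charisopoulos, V., Davis, D.: A superlinearly convergent subgradient method for sharp semismooth problems. arXiv:2201.04611 (2022)
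3. Cibulka, R., Dontchev, A.L., Preininger, J., Roubal, T., Veliov, V.: Kantorovich-type theorems for generalized equations. J. Convex Anal. 25, 459–486 (2018)
4. Dontchev, A.L.: Local convergence of the Newton method for generalized equations. C. R. Acad. Sci. Paris, Ser. I 322, 327–331 (1996)
5. Dorronsoro, J.R.: A characterization of potential spaces. Proc. Amer. Math. Soc. 95, 21–31 (1985)
6. Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O., Roth, A.: Preserving statistical validity in adaptive data analysis. In: Proc. 47th ACM Symposium on Theory of Computing, pp. 117–126 (2015)
7. de Boor, C.: A Practical Guide to Splines, revised edition. Springer, New York (2001)
8. Fefferman, R.A., Kenig, C.E., Pipher, J.: The theory of weights and the Dirichlet problem for elliptic equations. Ann. of Math. 134, 65–124 (1991)
9. Gfrerer, H., Outrata, J.V.: On a semismooth\* Newton method for solving generalized equations. SIAM J. Optim. 31, 489–517 (2021)
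10. Josephy, N.H.: Newton's method for generalized equations and the PIES energy model. Ph.D. Dissertation, University of Wisconsin-Madison (1979)
11. Klatte, D., Kummer, B.: Nonsmooth Equations in Optimization. Kluwer, Dordrecht (2002)
12. Klatte, D., Kummer, B.: Approximations and generalized Newton methods. Math. Program. Ser. B 168, 673–716 (2018)
13. Kummer, B.: Newton's method for non-differentiable functions. In: Guddat, J. et al. (eds.) Advances in Mathematical Optimization, pp. 114–125. Akademie Verlag, Berlin (1988)
14. Leviathan, Y., Kalman, M., Matias, Y.: Fast inference from transformers via speculative decoding. In: Proc. 40th International Conference on Machine Learning (2023)
15. Novak, E., Ritter, K., Woźniakowski, H.: Average-case optimality of a hybrid secant-bisection method. Math. Comp. 64, 1517–1539 (1995)
16. Robinson, S.M.: Extension of Newton's method to nonlinear functions with values in a cone. Numer. Math. 19, 341–347 (1972)
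17. Roubal, T.: On semilocal convergence of a semismooth\* Newton method. arXiv:2611.32177 (2026)
18. Sikorski, K., Woźniakowski, H.: Complexity of fixed points, I. J. Complexity 3, 388–405 (1987)
19. Stein, E.M.: Singular Integrals and Differentiability Properties of Functions. Princeton University Press, Princeton (1970)
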